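# Sharp Limits of Heavy-Ball Acceleration for the Critic on a Markovian Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract**—Actor-critic algorithms estimate the value function by temporal-difference learning along one trajectory. The HB-A2C algorithm of Dong et al. adds heavy-ball momentum to a $T$-step linear critic, but its error bound is smallest when the momentum is switched off. We determine, up to absolute constants, how much the momentum can gain. Let $H=1/(1-\gamma^T)\ge2$ be the horizon and $\tau$ the mixing time, both counted in frames of $T$ steps, and let $\eta$ be the momentum factor. The largest learning rate at which the critic is stable on every instance is of order
$$\min\big\{\eta,\ H^{-1/2}\max\{1,1/(\eta\tau)\}\big\}.$$
For $\tau\le H$ and smallest feature eigenvalue $\lambda$, the best worst-case convergence time is therefore $\Theta(H^{3/2}/\lambda)$ without momentum and $\Theta(\min\{H^{3/2},H^{5/4}\sqrt\tau\}/\lambda)$ with momentum. The acceleration is polynomial and occurs exactly when $\tau\ll\sqrt H$. The lower bounds use at most two well-conditioned features.

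**Index Terms**—Actor-critic algorithms, heavy-ball momentum, lower bounds, Markovian noise.

## I. Introduction

In model-free reinforcement learning, an actor-critic algorithm improves its policy using value estimates that a critic learns from the same trajectory. The critic usually runs temporal-difference (TD) learning, which is slow when the discount factor $\gamma$ is close to one. Dong et al. [1] propose HB-A2C, which cuts the trajectory into frames of $T$ steps and adds heavy-ball (HB) momentum to the critic. They state an $\mathcal O(1/\sqrt K)$ bound after $K$ frames and argue that longer frames permit larger learning rates. Their bound requires frames longer than both the horizon and the mixing time, and it is minimized by using no momentum. It leaves open whether the momentum accelerates the critic, and by how much.

Existing analyses of linear TD learning fall into three groups.

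1. With independent samples, an absolute constant is a safe learning rate [2].
2. On a Markovian trajectory, the analyses known to us either pay an error that grows with the projection radius [1], [3], or use a learning rate that vanishes with the feature conditioning or the run length, e.g., [4]–[6]. Dependence is also known to bias the iterates in proportion to the learning rate [7], [8].
3. Other works change the algorithm. They skip samples, which costs a factor of the mixing time [9], [10], or they use a learning rate that depends on consecutive features [11].

None of these identifies the largest safe learning rate of the unmodified recursion.

For momentum, much of the evidence is negative. HB momentum need not accelerate single-sample updates on independent data [12], [13], and first-order methods need $\Omega(1/(1-\gamma))$ iterations even with exact updates [10], [14]. Recent works study HB momentum for a corrected Q-learning recursion [15] and its effect on the bias of adaptive optimizers under dependent data [16].

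**Contributions.** We give matching upper and lower bounds for the critic recursion of [1].

- We prove a finite-time bound for every frame length, with or without projection, up to an explicit learning rate $\beta^*$ that is independent of the feature conditioning (Theorem 1).
- We construct instances that are unstable above a constant multiple of $\beta^*$ (Theorem 2). On fast-mixing chains, momentum thus lowers the horizon exponent from $3/2$ to $5/4$ and no further (Corollary 1). To our knowledge, the threshold is new even for ordinary TD(0), where it is $\Theta(\sqrt{1-\gamma})$.
- At the accelerated learning rate, the projected critic without momentum can fail to converge almost surely (Theorem 3). A critic that stores one scalar attains exponent $1$ (Theorem 4).

The upper bounds concern a fixed policy. The lower bounds also apply to the complete HB-A2C algorithm, because actions have no effect in our instances. We do not improve the exponent of $K$.

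**Notation:** The transpose of $w$ is $w^\dagger$, and $\|w\|_\Sigma^2=w^\dagger\Sigma w$. The filtration $\mathcal F_k$ contains the history up to and including the first state of frame $k$. The constants $c,C,\lambda_0>0$, and those hidden in $\lesssim$, $\mathcal O$ and $\Theta$, are absolute. As in [1], $\|\cdot\|_{\rm TV}$ is the $L^1$ distance.

## II. Preliminaries

### A. Problem description

A fixed policy in a Markov decision process with bounded rewards induces a Markov chain with stationary distribution $\mu$. Frame $k$ starts at state $s_k$, lasts $T$ steps, and ends at $s_{k+1}$. Its discounted reward is $\bar r_k=\sum_{t<T}\gamma^tr_{k,t}$. The initial state is arbitrary. We write
$$q=\gamma^T,\qquad H=\frac1{1-q}.$$
The value function satisfies $V(s_k)=\mathbb E[\bar r_k+qV(s_{k+1})\mid\mathcal F_k]$.

### B. Function approximation

Following [1], the value function is linear in a feature embedding, $V=\phi^\dagger w^*$. Put $\phi_k=\phi(s_k)$ and $\Sigma=\mathbb E_\mu[\phi\phi^\dagger]$. The TD error at the solution,
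$$\xi_k=\bar r_k+q\phi_{k+1}^\dagger w^*-\phi_k^\dagger w^*,$$
satisfies $\mathbb E[\xi_k\mid\mathcal F_k]=0$. For a critic parameter $w_k$, define
$$\Delta_k=w_k-w^*,\qquad y_k=\phi_k^\dagger\Delta_k,\qquad e_k=(\phi_k-q\phi_{k+1})^\dagger\Delta_k.$$

## III. Limits of the Heavy-Ball Based Critic

### A. Algorithm description

Let $\beta>0$ be the learning rate, let $\eta\in(0,1]$ be the momentum factor ($\eta_1$ in [1]), and put $m=1-\eta$. The critic of HB-A2C starts from $n_{-1}=0$ and a deterministic $w_0$ with $\|w_0\|\le R_w$. It runs
$$
\begin{aligned}
g_k&=\phi_k\big[\phi_k^\dagger w_k-\bar r_k-q\phi_{k+1}^\dagger w_k\big]=\phi_k(e_k-\xi_k),\\
n_k&=m\,n_{k-1}+\eta g_k,\qquad w_{k+1}=\mathrm{proj}_{R_w}[w_k-\beta n_k].
\end{aligned}\tag{1}
$$
The projection is onto the ball of radius $R_w$, and $R_w=\infty$ is allowed. The choice $\eta=1$ means no momentum. Define
$$
\beta^*=\min\Big\{\eta,\ \frac1{\sqrt H}\max\Big\{1,\frac1{\eta\tau}\Big\}\Big\},\qquad \chi=\beta\min\{1,\eta\tau\},\tag{2}
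$$
where $\tau$ is the mixing time in Assumption 2 below. The condition $\beta\le c\beta^*$ says that $\beta\le c\eta$ and $\chi\le c/\sqrt H$.

**Remark 1.** The second condition arises because consecutive frames share a state. The state $s_{k+1}$ is evaluated with $w_k$ as a bootstrap target and then with $w_{k+1}$ as a prediction. The difference $w_{k+1}-w_k$ is correlated with $s_{k+1}$, but only through the last $\tau$ or so semi-gradients. Momentum reduces their total weight from $\beta$ to about $\chi$.

### B. Convergence analysis

**Assumption 1.** We have $\|\phi(s)\|\le1$, $\Sigma\succeq\lambda I$ with $\lambda>0$, $\|w^*\|\le R_w/2$, and $\mathbb E[\xi_k^2]\le\varsigma^2$.

**Assumption 2.** For some $\tau\ge1$ and all $j,k\ge0$,
$$\|\mathbb P(s_{k+j}\in\cdot\mid\mathcal F_k)-\mu\|_{\rm TV}\le4e^{-j/\tau}.$$

The bound $c_0\rho^t$ assumed in [1] implies Assumption 2 with $\tau\lesssim1+\log(2+c_0)/(T\log(1/\rho))$.

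Fix $K\ge1$ and let $d_k=\Delta_k-\Delta_{k-1}$ and $\Xi_k=\phi_k\phi_k^\dagger-\Sigma$. Note that $\|\Xi_k\|\le1$. The analysis compares the quantities
$$
S^2=\sum_{k=0}^K\mathbb E\|\Delta_k\|_\Sigma^2,\quad Y^2=\sum_{k=0}^K\mathbb E y_k^2,\quad D^2=\sum_{k=1}^K\mathbb E\|d_k\|^2,\quad U^2=\sum_{k=0}^{K-1}\mathbb E e_k^2,\quad W^2=K\varsigma^2.
$$
For a random sequence $a_1,\dots,a_K$, write $[\![a]\!]^2=\sum_i\mathbb E\|a_i\|^2$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Let $(\Delta_k)$, $(a_k)$ and $(a'_k)$ be any adapted square-integrable vector sequences, with $\Delta_0$ deterministic. Then*
$$\Big|\sum_{1\le i\le k\le K}\mathbb E[a_i'^\dagger\Xi_ka_i]\Big|\lesssim\tau[\![a']\!]\,[\![a]\!],\tag{3a}$$
$$\Big|\sum_{1\le i\le k\le K}\mathbb E[\Delta_i^\dagger\Xi_ka_i]\Big|\lesssim\tau(Y+S+\tau D)[\![a]\!],\tag{3b}$$
$$S^2\lesssim Y^2+\tau^2D^2+\tau\|\Delta_0\|^2.\tag{3c}$$

*Proof:* See Appendix A. ∎

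Lemma 1 measures the Markovian error by prediction errors instead of $\|\Delta_k\|$. This keeps $\lambda$ out of the learning rate.

Next, let $\nu_k=w_{k-1}-\beta n_{k-1}-w_k$ be the vector removed by the projection, and put
$$\Omega=\sum_{k=1}^K\mathbb E\langle\nu_k,\Delta_k\rangle\ge0,\qquad N^2=\sum_{k=0}^{K-1}\mathbb E\|n_k\|^2+\frac m\eta\mathbb E\|n_{K-1}\|^2.$$

**Lemma 2.** *Under Assumption 1, recursion (1) satisfies $D\le\beta N$, $N^2\le2U^2+2\eta W^2$, and*
$$\frac12\mathbb E\|\Delta_K\|^2+2\Omega+2\beta\sum_{k=0}^{K-1}\mathbb E[y_ke_k]\le\|\Delta_0\|^2+\frac{2\beta^2}\eta N^2.\tag{4}$$

*Proof:* See Appendix B. ∎

With these two lemmas, we can bound the error of the critic.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. If $\beta\le c\beta^*$, then for all $K\ge1$,*
$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\Delta_k\|_\Sigma^2\le C\Big(1+\frac\tau H\Big)^2\Big[\frac{H\|\Delta_0\|^2}{\beta K}+(\beta H+\chi^2H^2)\varsigma^2\Big].\tag{5}
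$$

*Proof:*

**Step 1: Characterization of the gradient progress.** Since $y_k-e_k=q\phi_{k+1}^\dagger\Delta_k$, we have
$$2y_ke_k=e_k^2+y_k^2-q^2(\phi_{k+1}^\dagger\Delta_k)^2.\tag{6}$$
Versions of this identity appear in [11], [17]. With $z_k=\Delta_k+\Delta_{k-1}$, we also have $(\phi_k^\dagger\Delta_{k-1})^2=y_k^2-z_k^\dagger\phi_k\phi_k^\dagger d_k$. Summing (6) and using $1-q^2\ge1/H$ gives
$$2\sum_{k=0}^{K-1}\mathbb E[y_ke_k]\ge U^2+\frac{Y^2}H-\mathbb E\|\Delta_K\|^2+q^2\Gamma,\qquad \Gamma:=\sum_{k=1}^K\mathbb E[z_k^\dagger\phi_k\phi_k^\dagger d_k].$$
We substitute this into (4). For $\beta\le\eta/8$ and $\Gamma_-=\max\{0,-\Gamma\}$, we obtain
$$\frac{2\Omega}\beta+\frac{U^2}2+\frac{Y^2}H\le\frac{\|\Delta_0\|^2}\beta+4\beta W^2+\Gamma_-.\tag{7}$$

**Step 2: Characterization of the mismatch between frames.** We claim that
$$\Gamma_-\le6\Omega+C\big[\|\Delta_0\|^2+\chi Y(U+W)+\beta(U+W)^2\big].\tag{8}$$
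If $\eta\tau>1$, then $\chi=\beta$. The identity $z_k=2\Delta_k-d_k$ gives $\Gamma_-\le2YD+D^2$, and Lemma 2 gives $D\lesssim\beta(U+W)$. This proves (8) in this case.

Now let $\eta\tau\le1$, so that $\chi=\beta\eta\tau$ and $\beta\tau\le1$. Since $d_k=-\beta n_{k-1}-\nu_k$,
$$z_k^\dagger\phi_k\phi_k^\dagger d_k=z_k^\dagger\Sigma d_k-z_k^\dagger\Xi_k\nu_k+\beta d_k^\dagger\Xi_kn_{k-1}-2\beta\Delta_k^\dagger\Xi_kn_{k-1}.$$
We bound the expected sum of each term.

The first term equals $\|\Delta_k\|_\Sigma^2-\|\Delta_{k-1}\|_\Sigma^2$, so it contributes at least $-\|\Delta_0\|^2$.

If $\nu_k\ne0$, then $\nu_k$ is an outer normal of the ball at $w_k$. Hence $\langle\nu_k,\Delta_k\rangle\ge\|\nu_k\|R_w/2$, while $\|z_k\|\le3R_w$. The second term therefore contributes at least $-6\Omega$.

The third term contributes at least $-\beta^2N^2$.

For the fourth term, we telescope:
$$\Delta_k^\dagger\Xi_kn_{k-1}=\sum_{i=1}^k\big[\Delta_i^\dagger\Xi_k(n_{i-1}-n_{i-2})+d_i^\dagger\Xi_kn_{i-2}\big].$$
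The sequence $a_i=n_{i-1}-n_{i-2}=\eta(g_{i-1}-n_{i-2})$ is adapted, and $[\![a]\!]\lesssim\eta(U+W)$. This factor $\eta$ is the gain from momentum. By (3a) and (3b), the contribution has absolute value
$$\lesssim\chi(Y+S+\tau D)(U+W)+\beta\tau DN.$$
Here $\tau D\le N\lesssim U+W$, so (3c) gives $S\lesssim Y+U+W+\sqrt\tau\|\Delta_0\|$. Moreover, $\chi\le\beta\le1/\tau$ gives
$$\chi\sqrt\tau\|\Delta_0\|(U+W)\le\|\Delta_0\|^2+\beta(U+W)^2.$$
These bounds prove (8).

**Step 3: Characterization of the critic error.** Young's inequality gives
$$C\chi Y(U+W)\le \frac{Y^2}{2H}+C^2H\chi^2(U^2+W^2).$$
Since $\beta\le c$ and $H\chi^2\le c^2$, for small $c$ the left side of (7) absorbs the terms of (8) that contain $\Omega$, $U^2$ and $Y^2$. Thus
$$U^2+\frac{Y^2}H\lesssim B:=\frac{\|\Delta_0\|^2}\beta+(\beta+H\chi^2)W^2.$$
By (3c) and Lemma 2,
$$S^2\lesssim(H+\beta^2\tau^2)B+\beta^2\tau^2\eta W^2+\tau\|\Delta_0\|^2.$$
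If $\eta\tau\le1$, then $\beta^2\tau^2\le1$ and $\beta^2\tau^2\eta\le\beta$. Otherwise, $\beta^2\tau^2\le\tau^2/H$ and $\beta^2\tau^2\eta\le\chi^2\tau^2$. In both cases $S^2\lesssim(1+\tau/H)^2HB$, which gives (5). ∎

For a fixed policy and $\beta=\Theta(K^{-1/2})$, Theorem 1 gives the rate $K^{-1/2}$ for any frame length, uniformly over $\eta\ge\beta/c$. In comparison, the bound in [1] contains a term proportional to $\beta(1-\eta)/\eta$, which does not vanish when $\eta=\Theta(\beta)$.

### C. Lower bounds

The condition of Theorem 1 cannot be relaxed by more than a constant factor.

**Theorem 2.** *Let $\gamma,T$ satisfy $H\ge2$, and let $\tau\ge1$, $\eta\in(0,1]$ and $\beta\ge C\beta^*$. There is a finite instance satisfying Assumptions 1 and 2, with zero rewards, at most two features and $\Sigma\succeq\lambda_0I$, such that recursion (1) with $R_w=\infty$ has*
$$\limsup_{k\to\infty}\,(\mathbb E\|\Delta_k\|)^{1/k}>1$$
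*for some initial state and some $w_0$.*

*Proof:* See Appendix C. ∎

To compare tunings, define the *convergence time*
$$\mathcal K(\beta,\eta)=\sup\frac{\sum_{k\ge0}\mathbb E\|\Delta_k\|^2}{\|\Delta_0\|^2}.$$
The supremum is over all initial conditions and all instances with $\varsigma=0$ and the given $\gamma,T,\tau,\lambda,R_w$. This is the best coefficient of $\|\Delta_0\|^2/K$ in the averaged critic error used in [1].

**Corollary 1.** *Let $H\ge2$, $1\le\tau\le H$, $\lambda\le\lambda_0$ and $R_w\in(0,\infty]$. For every $\eta$, we have $\inf_\beta\mathcal K(\beta,\eta)=\Theta(H/(\lambda\beta^*))$. In particular,*
$$
\inf_\beta\mathcal K(\beta,1)=\Theta\Big(\frac{H^{3/2}}\lambda\Big),\qquad\inf_{\beta,\eta}\mathcal K(\beta,\eta)=\Theta\Big(\frac{\min\{H^{3/2},\,H^{5/4}\sqrt\tau\}}\lambda\Big).\tag{9}
$$
*For $\tau\le\sqrt H$, the second order is attained by $\eta=H^{-1/4}\tau^{-1/2}$ and $\beta=c\eta$.*

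*Proof:* The upper bound follows from Theorem 1 with $\beta=c\beta^*$.

For the lower bound, we use zero rewards. Scaling down $w_0$ makes the projection inactive for any prescribed number of frames, so we may take $R_w=\infty$. Theorem 2 then gives $\mathcal K=\infty$ for $\beta\ge C\beta^*$.

For smaller $\beta$, take one state with $\phi=\sqrt\lambda$, and put $\sigma=\lambda/H$. Then $d_{k+1}=md_k-\beta\eta\sigma\Delta_k$ with $d_0=0$. The quantity $L_k=(\eta\Delta_k+md_k)^2-d_k^2$ satisfies
$$L_{k+1}-L_k=(1-m^2)d_k^2-2\beta\eta^2\sigma\Delta_k^2.$$
If $\sum_k\Delta_k^2<\infty$, then $L_k\to0$. Since $L_0=\eta^2\Delta_0^2$, summing gives $\sum_k\Delta_k^2\ge\Delta_0^2/(2\beta\sigma)$. This proves the first claim.

Finally, $\beta^*=H^{-1/2}$ at $\eta=1$, and $\max_\eta\beta^*=\max\{H^{-1/2},H^{-1/4}\tau^{-1/2}\}$. ∎

**Remark 2.** The accelerated bound remains useful with noise. Let $T=1$ and $\tau=\mathcal O(1)$, with rewards bounded by one. Then $\sup V-\inf V=\mathcal O(1)$, so $\varsigma=\mathcal O(1)$. The noise term in (5) is $\mathcal O(H)$, whereas the squared values can be of order $H^2$.

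**Remark 3.** For the long frames prescribed in [1], both $H$ and $\tau$ are $\mathcal O(1)$. Theorem 1 then gives $\mathcal K=\mathcal O(1/\lambda)$ without momentum. No tuning is better by more than a constant. Indeed, take independent states and a scalar feature that equals one with probability $\lambda$ and zero otherwise. The critic does not move before the feature appears, so $\mathcal K\ge1/\lambda$.

With projection, Theorem 2 says that a small error can be amplified by an arbitrary factor in expectation. Without momentum, we can also prove an almost-sure failure.

**Theorem 3.** *For all $\gamma,T$ with $H\ge C^2$, there is an instance with two features, zero rewards, $\Sigma\succeq\lambda_0I$ and $\tau=23$ that has the following property. If $\eta=1$, $CH^{-1/2}\le\beta\le1$, $R_w<\infty$ and $w_0=(R_w,0)$, then almost surely $\|\Delta_k\|=R_w$ for infinitely many $k$.*

*Proof:* See Appendix D. ∎

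For large $H$, the accelerated learning rate of Corollary 1 lies in this range. On the same instance and at the same learning rate, the critic converges almost surely with momentum and almost surely fails to converge without it.

Remark 1 suggests how to pass the exponent $5/4$: reuse the bootstrap value of the previous frame as the current prediction. With $w_{-1}=w_0$, this gives
$$w_{k+1}=\mathrm{proj}_{R_w}\big[w_k-\beta\phi_k(\phi_k^\dagger w_{k-1}-\bar r_k-q\phi_{k+1}^\dagger w_k)\big].\tag{10}$$
An update of this form is discussed by Sutton [18]. Schapire and Warmuth [11] remove the same mismatch in a different way.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\beta\le c\min\{1,\sqrt H/\tau\}$. Recursion (10) satisfies*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\Delta_k\|_\Sigma^2\lesssim\frac{H\|\Delta_0\|^2}{\beta K}+(\beta H+\beta^2\tau^2)\varsigma^2.$$

*Proof:* See Appendix E. ∎

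Whenever HB momentum accelerates, that is, for $\tau\le\sqrt H$, recursion (10) has convergence time $\mathcal O(H/\lambda)$. It skips no samples and pays no factor of the mixing time. The exponent $5/4$ in (9) is therefore a limit of the HB recursion itself.

## Appendix A: Proof of Lemma 1

We use the argument behind Ibragimov's covariance inequality [19]. Let $x,a$ be $\mathcal F_i$-measurable, and let $\mu'$ be the conditional law of $s_{i+j}$. Since $|\mu'-\mu|\le\mu'+\mu$, the Cauchy–Schwarz inequality gives
$$\big|\mathbb E[x^\dagger\Xi_{i+j}a\mid\mathcal F_i]\big|\le\|a\|\,\|\mu'-\mu\|_{\rm TV}^{1/2}\Big(\int(\phi^\dagger x)^2\,d(\mu'+\mu)\Big)^{1/2}.$$
Hence
$$\big|\mathbb E[x^\dagger\Xi_{i+j}a]\big|\le2e^{-j/(2\tau)}\big(\mathbb E\|a\|^2\big)^{1/2}\big(\mathbb E(\phi_{i+j}^\dagger x)^2+\mathbb E\|x\|_\Sigma^2\big)^{1/2}.\tag{11}$$
Summing (11) over $i$ by Cauchy–Schwarz, and then over $j$, proves (3a).

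For (3b), write $\phi_{i+j}^\dagger\Delta_i=y_{i+j}-\sum_{l=1}^j\phi_{i+j}^\dagger d_{i+l}$. Minkowski's inequality gives
$$\Big(\sum_{i\le K-j}\mathbb E(\phi_{i+j}^\dagger\Delta_i)^2\Big)^{1/2}\le Y+jD.$$
We sum (11) as before, using $\sum_je^{-j/(2\tau)}\lesssim\tau$ and $\sum_jje^{-j/(2\tau)}\lesssim\tau^2$.

For (3c), note that $Y^2-S^2=\sum_{k=0}^K\mathbb E[\Delta_k^\dagger\Xi_k\Delta_k]$ and
$$\Delta_k^\dagger\Xi_k\Delta_k=\Delta_0^\dagger\Xi_k\Delta_0+\sum_{i=1}^k(2\Delta_i-d_i)^\dagger\Xi_kd_i.$$
Assumption 2, (3a) and (3b) give $|S^2-Y^2|\lesssim\tau\|\Delta_0\|^2+\tau D(Y+S+\tau D)$. Young's inequality absorbs the term containing $S$. ∎

## Appendix B: Proof of Lemma 2

The projection is nonexpansive, so $\|d_{k+1}\|\le\beta\|n_k\|$ and $D\le\beta N$.

Write $n_k=n_k'-n_k''$, where $n'_k$ and $n''_k$ are the momentum averages of $\phi_ke_k$ and $\phi_k\xi_k$. Convexity and the martingale property give, respectively,
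$$\|n_k'\|^2\le m\|n_{k-1}'\|^2+\eta e_k^2,\qquad\mathbb E\|n_k''\|^2\le m\,\mathbb E\|n_{k-1}''\|^2+\eta^2\varsigma^2.$$
Summing over $k<K$ and dividing by $\eta$ proves $N^2\le2U^2+2\eta W^2$.

Next, square the identity $\Delta_{k+1}+\nu_{k+1}=\Delta_k-\beta n_k$ and sum:
$$\|\Delta_K\|^2+2\sum_{k=1}^K\langle\nu_k,\Delta_k\rangle+2\beta\sum_{k<K}\langle\Delta_k,n_k\rangle\le\|\Delta_0\|^2+\beta^2\sum_{k<K}\|n_k\|^2.$$
As in [1], [20], we remove the momentum by summation by parts. From $n_k=g_k-(m/\eta)(n_k-n_{k-1})$,
$$\sum_{k<K}\langle\Delta_k,n_k\rangle=\sum_{k<K}\langle\Delta_k,g_k\rangle-\frac m\eta\langle\Delta_K,n_{K-1}\rangle+\frac m\eta\sum_{k<K}\langle d_{k+1},n_k\rangle.$$
Now use $\langle d_{k+1},n_k\rangle\ge-\beta\|n_k\|^2$ and
$$\frac{2\beta m}\eta\langle\Delta_K,n_{K-1}\rangle\le\frac12\|\Delta_K\|^2+\frac{2\beta^2m^2}{\eta^2}\|n_{K-1}\|^2.$$
Since $1+2m/\eta\le2/\eta$ and $\mathbb E\langle\Delta_k,g_k\rangle=\mathbb E[y_ke_k]$, we obtain (4). ∎

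## Appendix C: Proof of Theorem 2

### A. Construction of the chains

Let $\varpi$ be a permutation of a finite set $\mathcal S$, and let $r=e^{-1/\bar\tau}$ with $1\le\bar\tau\le\tau$. From one frame to the next, the state moves from $s$ to $\varpi(s)$ with probability $r$ and is otherwise redrawn uniformly. Denote this kernel by $p$.

The kernel can be realized for every $T$. Add a counter modulo $T$ that increases at each step, and apply $\varpi$ when the counter wraps around. At each step, with probability $1-r^{1/T}$, redraw both state and counter uniformly. The stationary law is uniform, and the distance to it after $j$ frames is at most $2r^j$. Thus Assumption 2 holds.

Rewards are zero, so $w^*=0$ and $\xi_k=0$. We take $\phi=\sqrt\kappa\,\psi$, where $\|\psi\|^2\le8$ and $\kappa\le1/8$ is an absolute constant. This is equivalent to using the features $\psi$ with learning rate $\hat\beta=\kappa\beta$. Put $h=\hat\beta\eta$.

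### B. Analysis of the first moments

We use the first-moment equations of a Markov jump linear system, as in [21]. Let $(s,s')$ be a stationary transition of $p$. On vector-valued functions in $L^2(\mu)$, define
$$(QX)(s')=\mathbb E[X(s)\mid s'],\qquad(\mathcal AX)(s')=\mathbb E\big[\psi(s)(\psi(s)-q\psi(s'))^\dagger X(s)\mid s'\big].$$
We have $\|\mathcal A\|\le16$. The operator $Q$ fixes constants and has norm $r$ on the invariant subspace of mean-zero functions. The functions
$$X_k(s)=|\mathcal S|\,\mathbb E[\Delta_k\mathbf 1\{s_k=s\}],\qquad M_k(s)=|\mathcal S|\,\mathbb E[n_{k-1}\mathbf 1\{s_k=s\}]$$
satisfy
$$M_{k+1}=mQM_k+\eta\mathcal AX_k,\qquad X_{k+1}=QX_k-\hat\beta M_{k+1}.\tag{12}$$

It suffices to find an eigenvalue $z$ of (12) with $|z|>1$. Indeed, a left eigenvector cannot vanish on all pairs $(X,0)$, since $z$ would then be an eigenvalue of $mQ$. Some initial state and some real $w_0$ therefore make $\|(X_k,M_k)\|$ grow at least like $|z|^k$. The identity $\hat\beta M_{k+1}=QX_k-X_{k+1}$ then gives the conclusion of the theorem.

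A number $z$ with $|z|>1$ is an eigenvalue if, for some $X\ne0$,
$$[(z-mQ)(z-Q)+hz\mathcal A]X=0.$$
Let $\mathsf E$ take the mean under $\mu$, and put $\mathsf F=I-\mathsf E$. For $|z|\ge1$, define
$$G(z)=hz(z-Q)^{-1}(z-mQ)^{-1}\mathsf F,$$
with the inverses taken on mean-zero functions. With $\theta=h\bar\tau^2$, we have $\|G(z)\|\le h/(1-r)^2\le4\theta$.

For small $\theta$, the mean-zero part of the eigenvalue equation gives $X=(I+G\mathcal A)^{-1}x$, where $x=\mathsf EX$. Its mean part has a nonzero solution exactly when
$$\det\Big[\frac{(z-1)(z-m)}{hz}I+\bar A(z)\Big]=0,\qquad\bar A(z)x:=\mathsf E\mathcal A(I+G(z)\mathcal A)^{-1}x.\tag{13}$$
The matrix $\bar A(z)$ is analytic and equals $A+\mathcal O(\theta)$ uniformly on $|z|\ge1$, where $A=\mathbb E[\psi(s)(\psi(s)-q\psi(s'))^\dagger]$.

### C. Analysis of learning rates above the momentum factor

First suppose $\beta\eta>4$. Take independent uniform signs as the features, without scaling. Then $\mathbb E[g_k\mid\mathcal F_k]=\Delta_k$, so the means obey (12) with $Q=\mathcal A=1$ and $\hat\beta=\beta$. The polynomial $(z-1)(z-m)+\beta\eta z$ is negative at $z=-1$, so it has a root below $-1$.

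Now suppose $\beta\eta\le4$. Let the state be $\vartheta\in\{0,\pi/2,\pi,3\pi/2\}$, let $\varpi$ add $\pi/2$, and take $\bar\tau=1$ and $\psi=(\cos\vartheta,\sin\vartheta)$. Then $\Sigma=\kappa I/2$, and $A$ has eigenvalues $(1\pm iqr)/2$.

Substitute $z=1+\sqrt h\,\zeta$ with $\operatorname{Re}\zeta>0$. The scalar term in (13) becomes
$$\frac{\zeta\big(\zeta+(\eta/\hat\beta)^{1/2}\big)}{1+\sqrt h\,\zeta}.$$
As $h\to0$ and $\eta/\hat\beta\to0$, the determinant converges locally uniformly to $\det(\zeta^2I+A)$. This limit has a zero with $\operatorname{Re}\zeta>0$, because the eigenvalues of $A$ are not real.

By Hurwitz's theorem and compactness of the range $q\in[1/2,1]$, there is an absolute $c_1>0$ such that (13) has a root with $|z|>1$ whenever $h\le c_1$ and $\eta/\hat\beta\le c_1$. Take $\kappa=\min\{1/8,c_1/4\}$. This proves the theorem for $\beta\ge C_1\eta$, where $C_1=1/(\kappa c_1)$.

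### D. Analysis of the remaining learning rates

Let $C\beta^*\le\beta<C_1\eta$ with $C>C_1$, and put $\delta=H^{-1/2}$. Then $1-q=\delta^2$, and (2) gives $\chi\ge C\delta$.

Let the state be $(a,\vartheta)$ with $a=\pm1$ and $\vartheta$ as above. The permutation keeps $a$ and adds $\pi/2$ to $\vartheta$. Take $\bar\tau=\min\{\tau,1/\eta\}$ and
$$\psi=(1+\delta u,\ f),\qquad u=-a\sin\vartheta,\qquad f=a+\cos\vartheta.$$
Direct averaging gives
$$\Sigma=\kappa\operatorname{diag}(1+\delta^2/2,\ 3/2),\qquad A=\operatorname{diag}(3\delta^2/2,\ 3/2-qr).$$
Write $b=h\bar\tau=\kappa\chi$, $G=G(1)$ and $\bar A=\bar A(1)$. We show that $\det\bar A<0$ when $\theta$ and $\delta/b$ are small.

For a constant vector $x$, let $Z=(I+\mathcal AG)^{-1}\mathcal Ax$. Then
$$\bar Ax=\mathsf EZ=Ax-\mathsf E\mathcal AGZ,\qquad\|Z-\mathcal Ax\|\lesssim\theta\|\mathcal Ax\|.$$
We have $\|\mathcal Ax\|\lesssim\delta$ for $x=(1,0)$ and $\|\mathcal Ax\|\lesssim1$ for $x=(0,1)$. Therefore
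$$\bar A_{21}=\mathcal O(\theta\delta),\qquad\bar A_{22}\ge\tfrac12-\mathcal O(\theta).\tag{14}$$

The first row has a cancellation. With superscripts denoting coordinates, every function $X$ satisfies
$$(\mathsf E\mathcal AX)^{(1)}=\mathbb E\big[(f(s)-f(s'))X^{(2)}(s)\big]+\mathcal O(\delta\|X\|)=\langle f,(I-Q)X^{(2)}\rangle+\mathcal O(\delta\|X\|).$$
For $X=GZ$, the factor $I-Q$ cancels one inverse in $G$. Thus
$$(\bar Ax)^{(1)}=(Ax)^{(1)}-h\big\langle f,(I-mQ)^{-1}\mathsf FZ^{(2)}\big\rangle+\mathcal O(\delta\theta\|Z\|).\tag{15}$$
Since $\|h(I-mQ)^{-1}\mathsf F\|\le2b$, this gives $\bar A_{12}=\mathcal O(b+\delta)$.

For $x=(1,0)$, we have $Z^{(2)}(s')=\delta\,\mathbb E[f(s)(u(s)-u(s'))\mid s']+\mathcal O(\delta^2+\theta\delta)$. Expanding the inverse in (15) and using $\mathsf Ef=0$, we obtain
$$\bar A_{11}=-h\delta\sum_{j\ge0}m^j\varrho_j+\mathcal O(\delta^2+\theta b\delta),$$
where, for the stationary chain,
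$$\varrho_j=\mathbb E\big[f(s_0)(u(s_0)-u(s_1))f(s_{j+1})\big].$$
Paths with a redraw contribute zero to $\varrho_j$, because $\mathsf Ef=0$. On the other paths, $u(s_0)-u(s_1)=a(\cos\vartheta-\sin\vartheta)$. Hence
$$\varrho_j=\frac{r^{j+1}}2\Big[1+\cos\frac{(j+1)\pi}2+\sin\frac{(j+1)\pi}2\Big].$$
This equals $r^{j+1}$ for $j\equiv0,3\pmod4$ and is zero otherwise. Since $1-mr\le\eta+1/\bar\tau\le2/\bar\tau$,
$$\sum_{j\ge0}m^j\varrho_j\ge\frac r{1-(mr)^4}\ge\frac{\bar\tau}{8e}.$$
It follows that $\bar A_{11}\le-b\delta/(8e)+\mathcal O(\delta^2+\theta b\delta)$, while $|\bar A_{12}\bar A_{21}|\lesssim\theta\delta(b+\delta)$. By (14), there is an absolute $c_2>0$ such that $\det\bar A<0$ whenever $\theta\le c_2$ and $\delta\le c_2b$.

The determinant in (13) is then negative at $z=1$ and tends to $+\infty$ along the positive real axis. It therefore has a root $z>1$.

Finally, $\theta\le\kappa\beta/\eta\le\kappa C_1$ and $b\ge\kappa C\delta$. Both conditions hold for $\kappa=\min\{1/8,c_2/C_1\}$ and $C\ge1/(\kappa c_2)$. ∎

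## Appendix D: Proof of Theorem 3

Put $\delta=H^{-1/2}$ and use $\phi=\psi/2$, so that $\hat\beta=\beta/4$. The three feature values are
$$\psi_o=(1,0),\qquad\psi_+=(1-3\delta,1),\qquad\psi_-=(1-2\delta,-1).$$
The chain starts at a hub with feature $\psi_o$. At each step in the hub, with probability $1/(2T)$, it enters a deterministic path of $3T$ states that leads back to the hub. The three consecutive blocks of $T$ states carry $\psi_+$, $\psi_-$ and $\psi_o$.

The stationary probabilities of $\psi_o,\psi_+,\psi_-$ are $3/5,1/5,1/5$. Thus $\Sigma\succeq\lambda_0I$ for small $\delta$. From any state, the chain is in the hub after $3T$ steps with probability at least $(1-1/(2T))^{3T}\ge1/8$. Doeblin's bound gives distance at most $2(7/8)^{\lfloor j/3\rfloor}\le4e^{-j/23}$ after $j$ frames.

Consider first the unprojected recursion. Each excursion produces the frame transitions $o\to+\to-\to o$. A transition $i\to j$ multiplies $\Delta$ by $I-\hat\beta\psi_i(\psi_i-q\psi_j)^\dagger$. The product of the three matrices is
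$$
\begin{pmatrix}1+\hat\beta^2\delta&-2\hat\beta^2\\-\hat\beta(1+\hat\beta)\delta&(1-\hat\beta)(1-2\hat\beta)\end{pmatrix}+\begin{pmatrix}\mathcal O(\hat\beta\delta^2)&\mathcal O(\hat\beta\delta)\\\mathcal O(\hat\beta\delta^2)&\mathcal O(\hat\beta\delta)\end{pmatrix}.
$$
For $C\delta/4\le\hat\beta\le1/4$ and large $C$, its diagonal entries are positive and its other entries are negative. It therefore preserves the cone $\{x^{(1)}\ge0\ge x^{(2)}\}$, on which it multiplies $x^{(1)}$ by at least $1+\hat\beta^2\delta/2$.

Every other frame multiplies $\Delta$ by $\operatorname{diag}(1-\hat\beta\delta^2,1)$, which also preserves the cone. An excursion and its waiting time take five frames on average. By the strong law of large numbers, almost surely the first coordinate after $n$ excursions is eventually at least
$$R_w(1+\hat\beta^2\delta/2)^n(1-\hat\beta\delta^2)^{6n},$$
which tends to infinity for large $C$.

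Since $\eta=1$ and $w^*=0$, the projected iterates are positive multiples of the unprojected ones. They would be unbounded if the projection acted only finitely often. Hence $\|\Delta_k\|=R_w$ infinitely often. ∎

## Appendix E: Proof of Theorem 4

Let $\hat y_k=\phi_k^\dagger\Delta_{k-1}$ and $\hat e_k=\hat y_k-q\hat y_{k+1}$. Define $\hat Y$ and $\hat U$ from them as $Y$ and $U$ were defined from $y_k$ and $e_k$. The update direction in (10) is $\phi_k(\hat e_k-\xi_k)$, so $D\le\beta(\hat U+W)$. Nonexpansiveness and $y_k=\hat y_k+\phi_k^\dagger d_k$, with $d_0=0$, give
$$\mathbb E\|\Delta_K\|^2+2\beta\sum_{k<K}\mathbb E[\hat y_k\hat e_k]\le\|\Delta_0\|^2+3\beta^2(\hat U+W)^2.$$
The identity $2\hat y_k\hat e_k=\hat e_k^2+\hat y_k^2-q^2\hat y_{k+1}^2$ now sums with no mismatch:
$$2\sum_{k<K}\mathbb E[\hat y_k\hat e_k]\ge\hat U^2+\frac{\hat Y^2}H-2\mathbb E\|\Delta_K\|^2-2D^2.$$
For $\beta\le c$, it follows that $\hat U^2+\hat Y^2/H\lesssim\|\Delta_0\|^2/\beta+\beta W^2$. The theorem follows from (3c), $Y\le\hat Y+D$ and $\beta\tau\le\sqrt H$. ∎
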